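\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{propo}{Proposition}[section]
\newtheorem{rmk}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\ud}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\He}{\mathrm{He}_3}

\begin{document}
\title[Random time changes of fractional Brownian motion]
{A Dambis--Dubins--Schwarz theorem and conformal invariance for fractional Brownian motion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $B$ be a fractional Brownian motion with Hurst parameter $H$. We prove that the path-wise integral of an adapted, non-vanishing, $\gamma$-H\"older process $F$ with respect to $B$ is a fractional Brownian motion run with the random clock $\int|F|^{1/H}\ud t$, plus a remainder that is H\"older of every order below $H+\gamma$. This answers a question of Baudoin and Nualart [Ann. Probab. 34 (2006), 159--180]: for $H>\frac12$, a holomorphic image of planar fractional Brownian motion is a time-changed fractional Brownian motion plus a process of bounded variation. Moreover, for $H>\frac12$ the law of fractional Brownian motion is conformally invariant up to time change and equivalence of measures. For $H<\frac12$ both statements fail for every conformal map other than a similarity, and the regularity $2H$ of the remainder is optimal.
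\end{abstract}

\maketitle

\section{Introduction}
Let $B=\{B_t\}_{t\ge0}$ be a fractional Brownian motion in $\R^d$ with Hurst parameter $H\in(0,1)$. Its coordinates are independent centered Gaussian processes with
\begin{equation*}
\E(B^i_tB^i_s)=\tfrac12\big(t^{2H}+s^{2H}-|t-s|^{2H}\big).
\end{equation*}
When $H=\frac12$, the theorem of Dambis, Dubins and Schwarz says that a stochastic integral $\int F\,\ud B$ is a Brownian motion run with the clock $\int|F|^2\ud t$. L\'evy's conformal invariance of planar Brownian motion is a consequence. For other values of $H$, self-similarity suggests the clock $\int|F|^{1/H}\ud t$, but the identity is false in general.

For deterministic integrands there is a substitute. If $H>\frac12$ and $g$ is a sufficiently regular positive function, Baudoin and Nualart \cite{b-n1} obtained a decomposition
\begin{equation}\label{det}
\int_0^tg(s)\,\ud B_s=\hat B_{\int_0^tg(s)^{1/H}\ud s}+V_t,
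\end{equation}
where $\hat B$ is a fractional Brownian motion and $V$ has bounded variation. This result is the main tool of Azmoodeh and Morlanes \cite{a-m} in their study of the fractional Ornstein--Uhlenbeck process of the second kind \cite{k-s}. It allows them to trade the time-changed noise $Y^{(1)}_t=\int_0^te^{-s}\ud B_{He^{s/H}}$ for a perturbed fractional Brownian motion.

In a nonlinear model the integrand and the clock depend on the path, and the Gaussian arguments behind \eqref{det} no longer apply. In \cite[Remark 3]{b-n2}, Baudoin and Nualart asked whether a decomposition like \eqref{det} exists for $f(B)$, where $B$ is planar, $H>\frac12$ and $f$ is holomorphic. We are not aware of a later answer. Other parts of martingale theory do have fractional versions. L\'evy's characterization was extended by Mishura and Valkeila \cite{m-v} and by Hu, Nualart and Song \cite{h-n-s}, where $\int|F|^{1/H}\ud t$ appears as a $\frac1H$-variation. Han and Schied \cite{h-s} gave path-wise conditions for absolute continuity under an adapted drift. These works do not involve a random change of time.

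In this paper we prove \eqref{det} for adapted integrands and every $H$, with a remainder of regularity just below $H+\gamma$ when the integrand is $\gamma$-H\"older. No moments and no Malliavin derivatives of the integrand are required. For a conformal image of $B$ the exponent is $2H$. It exceeds the threshold $1$ for bounded variation, and the Cameron--Martin threshold $H+\frac12$, exactly when $H>\frac12$. This answers the question of \cite{b-n2} and gives conformal invariance up to equivalence of measures. For $H<\frac12$ we show that no choice of clock or coupling improves the exponent $2H$, and that a cubic statistic separates the conformal image from fractional Brownian motion.

The process $\hat B$ is built by applying the classical time change to the Brownian motion that underlies $B$. The main step is Lemma \ref{key}, which shows that fractional integration commutes with a change of time up to a smoother term. It uses Gubinelli's notion of a controlled path \cite{gu} and is in the spirit of the Schauder estimates of \cite{ha}.

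Section \ref{prel} fixes the setting. Section \ref{main} states and proves the results. Three auxiliary lemmas, needed only for the converse statements, are in the appendix.

\section{Preliminaries}\label{prel}
Throughout, $H\neq\frac12$ and $\alpha=H-\frac12$. For a path $z$ we write $z_{s,t}=z_t-z_s$. For $\mu\in(0,1)$, $C^\mu$ is the H\"older space, with seminorm $[z]_\mu$. For $\mu\in[1,2)$ it consists of the $C^1$ paths with derivative in $C^{\mu-1}$. A path is in $C^{\mu-}$ on an interval if it is in $C^{\mu'}$ on every compact subinterval, for every $\mu'<\mu$.

We will use the following criterion. Let $\mu\in(1,2)$ and let $z$ be continuous on a half-line unbounded to the right. If, locally uniformly,
\begin{equation}\label{camp}
|z_{t,t+\delta}-R_t\delta|\le C\delta^\mu,\qquad\delta>0,
\end{equation}
then $z$ is locally in $C^\mu$ and $\dot z=R$. Indeed, $z_{t,t+2\delta}=z_{t,t+\delta}+z_{t+\delta,t+2\delta}$ gives $|R_{t+\delta}-R_t|\le C'\delta^{\mu-1}$, and $R$ is the right derivative of $z$.

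\subsection{Fractional Brownian motion}
Let $(\cF_t)_{t\ge0}$ satisfy the usual conditions. Let $W$ be a two-sided Brownian motion in $\R^d$ which is $\cF_0$-measurable on $(-\infty,0]$ and is an $(\cF_t)$-Brownian motion on $[0,\infty)$. We take $B=\mathcal KW$, where
\begin{equation*}
(\mathcal KW)_t=c_H\int_{-\infty}^t\big[(t-s)^\alpha-(-s)_+^\alpha\big]\,\ud W_s
\end{equation*}
is the representation of Mandelbrot and Van Ness \cite{m-n}. Every fractional Brownian motion has this form on an enlarged probability space. The integral exists path-wise as an improper Riemann--Stieltjes integral. Hence, almost surely, for all $t\ge0$ and $a<t$,
\begin{equation}\label{split}
B_t=c_H\int_a^t(t-s)^\alpha\,\ud W_s+S_a(t),
\end{equation}
where $S_a$ is smooth on $(a,\infty)$ and
\begin{equation*}
S_a'(t)=c_H\alpha(\alpha-1)\int_{-\infty}^a(t-s)^{\alpha-2}(W_s-W_a)\,\ud s.
\end{equation*}
In particular, for $0<\beta<H$ and $a<t$ in a bounded set,
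\begin{equation}\label{Sbound}
|S'_a(t)|\le C(t-a)^{\beta-1}
\end{equation}
with a finite random constant $C$.

We recall some standard facts. For $\beta<H$, the seminorm $[B]_\beta$ on a compact interval has Gaussian tails. The increments of $B$ are stationary and ergodic, and
\begin{equation}\label{cov}
|\E(B^i_{s,s+h}B^i_{t,t+k})|\le Chk\,|t-s|^{2H-2}\quad\text{if }|t-s|\ge2\max(h,k).
\end{equation}
The law of $B$ on $[0,1]$ has full support among continuous paths started at $0$. If $d=2$ and $H>\frac12$, points are polar \cite[Proposition 9]{b-n2}.

\subsection{It\^o integrals}
The first proposition is the classical time change theorem.

\begin{propo}\cite[Chapter V]{r-y}\label{DDS}
Let $N$ be a continuous local martingale in $\R^m$ with $N_0=0$ and $\langle N^i,N^j\rangle=\delta_{ij}A$, where $A$ is strictly increasing. Then $N=\hat W\circ A$ for a Brownian motion $\hat W$ independent of $\cF_0$, possibly on an enlarged space. If $A_\infty=\infty$ and $\tau=A^{-1}$, no enlargement is needed and $\hat W$ is an $(\cF_{\tau_u})$-Brownian motion.
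\end{propo}

The second is a form of Kolmogorov's criterion for rough paths, compare \cite[Theorem 3.1]{f-h}.

\begin{propo}\label{ito}
Let $G$ be an adapted matrix-valued process with $[G]_\gamma\le L$ on $[a,b]\subset[0,\infty)$, where $L$ is a constant. Let $N=\int G\,\ud W$ and $0<\nu<\frac12$. Then
\begin{equation*}
\E\sup_{a\le s<t\le b}\frac{|N_{s,t}-G_sW_{s,t}|}{(t-s)^{\nu+\gamma}}\le CL.
\end{equation*}
If $[G]_\gamma$ is only almost surely finite, so is the supremum.
\end{propo}

\begin{proof}[\textbf{Proof}]
Put $\Xi_{s,t}=N_{s,t}-G_sW_{s,t}$. By the Burkholder--Davis--Gundy inequality, $\|\Xi_{s,t}\|_{L^q}\le C_qL(t-s)^{1/2+\gamma}$. For $q$ large, this proves the bound for the supremum over dyadic subintervals. A general interval $(s,t)$ is tiled by dyadic intervals $[s_i,t_i]$, at most two of each length, and $\Xi_{s,t}=\sum_i(\Xi_{s_i,t_i}+G_{s,s_i}W_{s_i,t_i})$. Summing the geometric series gives the first claim. For the second, stop $G$ when its running seminorm exceeds $L$.
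\end{proof}

\subsection{Conformal maps and killed paths}\label{conf}
Let $U\subset\R^d$ be bounded, open and connected, and let $x\in U$. Put $X=x+B$ and let $\zeta<\infty$ be the exit time of $X$ from $U$. We denote by $\mathsf P_{x,U}$ the law of $(X_t)_{t\le\zeta}$. Here a path with finite lifetime is identified with the pair formed by the lifetime and the stopped path. By the support property,
\begin{equation}\label{visit}
X\text{ visits any given ball in }U\text{ before }\zeta\text{ with positive probability.}
\end{equation}
Let $\phi$ be a smooth diffeomorphism from a neighborhood of $\overline U$ onto an open subset of $\R^d$. We call $\phi$ \textit{conformal} if $D\phi\,D\phi^{\top}=\rho^2I_d$ on $U$ for a positive function $\rho$. If $\rho$ is constant, then $\phi/\rho$ is a local isometry, so $\phi$ is affine on $U$. In that case we call $\phi$ a \textit{similarity}. For $d=1$ every $\phi$ is conformal. For $d=2$ the conformal maps are holomorphic or antiholomorphic, and for $d\ge3$ they are M\"obius transformations.

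\section{Main Results}\label{main}
Let $\gamma\in(0,1)$. Let $F$ be an adapted process of $m\times d$ matrices, with $F_0$ deterministic and with paths locally in $C^\gamma$, such that
\begin{equation}\label{F}
F_tF_t^\top=\rho_t^2I_m,\qquad\rho_t>0,\quad t\ge0.
\end{equation}
For $m=1$ this only says that $F$ does not vanish. Put
\begin{equation*}
\kappa_t=\rho_t^{1/H},\qquad A_t=\int_0^t\kappa_s\,\ud s,\qquad\tau=A^{-1}.
\end{equation*}
Let $Y$ be a continuous adapted process with $Y_0=0$ such that, almost surely,
\begin{equation}\label{Y}
\sup_{0\le s<t\le T}\frac{|Y_{s,t}-F_sB_{s,t}|}{(t-s)^\mu}<\infty\quad\text{for all }T>0,\ \mu<H+\gamma.
\end{equation}
If $H+\gamma>1$, this means that $Y$ is the Young integral $\int F\,\ud B$. Otherwise it covers rough integrals and smooth functions of $B$. Our first theorem is the fractional Dambis--Dubins--Schwarz theorem.

\begin{thm}\label{thm1}
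Assume \eqref{F} and \eqref{Y}.
\begin{enumerate}
\item[(i)] There is a fractional Brownian motion $\hat B$ in $\R^m$ with Hurst parameter $H$, defined on an enlarged space if $A_\infty$ can be finite, such that
\begin{equation*}
Y_t=\hat B_{A_t}+V_t,\qquad t\ge0,
\end{equation*}
where $V$ is adapted and belongs to $C^{(H+\gamma)-}$ on $[0,\infty)$. In particular, $V$ is continuously differentiable if $H+\gamma>1$.
\item[(ii)] If $\gamma>\frac12$ and $A_\infty=\infty$, then on every bounded interval the law of $Y\circ\tau$ is absolutely continuous with respect to that of $\hat B$.
\end{enumerate}
\end{thm}

The second theorem answers the question of Baudoin and Nualart, for every entire function and every starting point.

\begin{thm}\label{thm2}
Let $d=2$ and $H>\frac12$. Let $f$ be a non-constant entire function and $z_0\in\C$. Possibly on an enlarged space, there is a planar fractional Brownian motion $\hat B$ such that
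\begin{equation*}
f(z_0+B_t)=f(z_0)+\hat B_{\int_0^t|f'(z_0+B_s)|^{1/H}\ud s}+V_t,\qquad t\ge0,
\end{equation*}
where $V$ is continuous, adapted and of bounded variation on every $[0,T]$. Moreover $V\in C^{2H-}$ on $(0,\infty)$, and on $[0,\infty)$ if $f'(z_0)\ne0$.
\end{thm}

The next two theorems determine, in every dimension, which maps have these properties. We use the setting of Subsection \ref{conf}. A \textit{clock} is any continuous non-decreasing process $a$ with $a_0=0$. Clocks and couplings need not be adapted, and may be defined on an enlarged space.

\begin{thm}\label{thm3}
The following statements are equivalent.
\begin{enumerate}
\item[(a)] There are a fractional Brownian motion $\hat B$ with Hurst parameter $H$, a clock $a$ and a process $V$ of bounded variation such that
\begin{equation}\label{dec}
\phi(X_t)=\phi(x)+\hat B_{a_t}+V_t,\qquad t\le\zeta.
\end{equation}
\item[(b)] For some strictly increasing clock $a$, the law of $\phi(X)\circ a^{-1}$ on $[0,a_\zeta]$ is equivalent to $\mathsf P_{\phi(x),\phi(U)}$.
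\item[(c)] Either $H>\frac12$ and $\phi$ is conformal, or $H<\frac12$ and $\phi$ is a similarity.
\end{enumerate}
In (a) and (b) the clock is necessarily $a_t=\int_0^t\rho(X_s)^{1/H}\ud s$.
\end{thm}

\begin{thm}\label{thm4}
Let $H<\frac12$, and let $\phi$ be conformal but not a similarity.
\begin{enumerate}
\item[(i)] There is a decomposition \eqref{dec} with $V\in C^{2H-}$, so that $V$ has finite $p$-variation for every $p>\frac1{2H}$. There is none in which $V$ has finite $p$-variation for some $p<\frac1{2H}$.
\item[(ii)] If $d\ge2$, then for every strictly increasing clock $a$ the law of $\phi(X)\circ a^{-1}$ on $[0,a_\zeta]$ is singular with respect to $\mathsf P_{\phi(x),\phi(U)}$.
\end{enumerate}
\end{thm}

Theorem \ref{thm1} also connects equations of the first kind, where the noise is multiplied by a volatility, with equations of the second kind, where it is run with a clock. The clock may now depend on the state.

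\begin{cor}\label{cor}
Let $H>\frac12$, let $b:\R^d\to\R^d$ be Lipschitz, and let $\sigma\in C_b^2(\R^d;\R)$ with $\inf\sigma>0$. The solutions of
\begin{align}
X^{(1)}_t&=x+\int_0^tb(X^{(1)}_s)\,\ud s+\int_0^t\sigma(X^{(1)}_s)\,\ud B_s,\label{first}\\
X^{(2)}_t&=x+\int_0^tb(X^{(2)}_s)\,\ud s+B_{\int_0^t\sigma(X^{(2)}_s)^{1/H}\ud s}\label{second}
\end{align}
have equivalent laws on every interval $[0,T]$.
\end{cor}

\begin{rmk}
Take the fractional Brownian motion $B_{H+\cdot}-B_H$ and $F_t=(1+t/H)^{-H}$ in Theorem \ref{thm1}. Then $Y\circ\tau$ is the noise $Y^{(1)}$ of \cite{a-m}. Taking instead $d=2$, $H>\frac12$ and $F_t=1/(z_0+B_t)$ with $z_0\ne0$ gives the skew product
\begin{equation*}
z_0+B_t=z_0\exp\big(\hat B_{A_t}+V_t\big),\qquad A_t=\int_0^t|z_0+B_s|^{-1/H}\ud s,
\end{equation*}
with $V$ of class $C^1$. By \cite[Remark 17]{b-n2}, the term $V$ cannot be omitted.
\end{rmk}

The proofs rest on two lemmas. The first is deterministic.

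\begin{lemma}\label{key}
Let $|\alpha|<\nu<\frac12$ and $\gamma\in(0,1)$, and suppose $\mu:=\alpha+\nu+\gamma\ne1$. Let $a<a'<b$ and $\Lambda\ge2$. Let $\kappa>0$, $G$, $W$, $N$ be paths on $[a,b]$ such that
\begin{equation}\label{hyp}
\begin{gathered}
\|\kappa\|_\infty,\ \|1/\kappa\|_\infty,\ [\kappa]_\gamma,\ \|G\|_\infty,\ [G]_\gamma,\ [W]_\nu\le\Lambda,\\
|N_{s,t}-G_sW_{s,t}|\le\Lambda(t-s)^{\nu+\gamma},\qquad s<t.
\end{gathered}
\end{equation}
Let $A$ be a primitive of $\kappa$ and put
\begin{equation*}
I_t=\int_a^t(t-s)^\alpha\,\ud W_s,\qquad\hat I_t=\int_a^t(A_t-A_s)^\alpha\,\ud N_s.
\end{equation*}
Then there are vectors $R_t$ such that, for $a'\le t<t+\delta\le b$,
\begin{equation*}
|R_t|\le\Lambda^C,\qquad\big|\hat I_{t,t+\delta}-\kappa_t^\alpha G_tI_{t,t+\delta}-R_t\delta\big|\le\Lambda^C\delta^\mu.
\end{equation*}
The constant $C$ depends only on the exponents and on $a,a',b$.
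\end{lemma}

\begin{proof}[\textbf{Proof}]
In this proof $\lesssim$ and $O(\cdot)$ hide a factor $\Lambda^C$. We have $[N]_\nu\lesssim1$, and $I$, $\hat I$ are $O(1)$ by integration by parts. So we may assume $\delta\le a'-a$. Fix $t$ and put $y=N-G_tW$. By \eqref{hyp},
\begin{equation}\label{ybound}
|y_{s,s'}|\lesssim|s'-s|^\nu\max(|s-t|,|s'-t|)^\gamma.
\end{equation}
We must estimate the increment of $r\mapsto\hat I_r-\kappa_t^\alpha G_tI_r$ over $[t,t+\delta]$. We split both integrals at $s=t-\delta$.

\textit{Step 1: the recent past.} For $r\in\{t,t+\delta\}$, the part with $s\ge t-\delta$ equals
\begin{equation*}
\int_{t-\delta}^rL(s)\,\ud N_s+\kappa_t^\alpha\int_{t-\delta}^r(r-s)^\alpha\,\ud y_s,
\end{equation*}
where $L(s)=(A_r-A_s)^\alpha-\kappa_t^\alpha(r-s)^\alpha$. On this range $\kappa=\kappa_t+O(\delta^\gamma)$. Therefore
\begin{equation*}
|L(s)|\lesssim\delta^\gamma(r-s)^\alpha,\quad|L'(s)|\lesssim\delta^\gamma(r-s)^{\alpha-1},\quad|y_{s,r}|\lesssim\delta^\gamma(r-s)^\nu.
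\end{equation*}
Integrate by parts, with the primitives $N-N_r$ and $y-y_r$. Since $\alpha+\nu>0$, both integrals are $O(\delta^\mu)$.

\textit{Step 2: linearizing the clock.} Call an interval contained in $\{s:q\le t-s\le2q\}$ a $q$-block. On a $q$-block $J$, integration by parts gives
\begin{equation}\label{block}
\Big|\int_Jg\,\ud z\Big|\le\big(\sup_J|g|+q\sup_J|g'|\big)\operatorname{osc}_Jz.
\end{equation}
Let $P(u)=\int_a^{t-\delta}(u-A_s)^\alpha\,\ud N_s$ for $u\ge A_t$. Summing \eqref{block} over $q=2^k\delta$, $k\ge0$, and using $\alpha+\nu<1$, we get $|P'(u)|\lesssim\delta^{\alpha+\nu-1}$. Since $|A_{t,t+\delta}-\kappa_t\delta|\lesssim\delta^{1+\gamma}$, it follows that
\begin{equation*}
P(A_{t+\delta})=P(A_t+\kappa_t\delta)+O(\delta^\mu).
\end{equation*}
Hence the increment we are studying is $E(t+\delta)-E(t)+O(\delta^\mu)$, where
\begin{equation*}
E(r)=P\big(A_t+\kappa_t(r-t)\big)-\kappa_t^\alpha G_t\int_a^{t-\delta}(r-s)^\alpha\,\ud W_s.
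\end{equation*}

\textit{Step 3: the remote past.} Put $\bar s=t-(A_t-A_s)/\kappa_t$. Then
\begin{equation*}
t-\bar s\gtrsim t-s,\qquad\Big|\frac{\ud\bar s}{\ud s}-1\Big|\lesssim(t-s)^\gamma,\qquad|\bar s-s|\lesssim(t-s)^{1+\gamma}.
\end{equation*}
The function $E$ is smooth on $[t,t+\delta]$. For $j=1,2$, its $j$th derivative is a constant multiple of $\kappa_t^\alpha$ times
\begin{equation}\label{Ej}
\int_a^{t-\delta}\big[(r-\bar s)^{\alpha-j}-(r-s)^{\alpha-j}\big]\ud N_s+\int_a^{t-\delta}(r-s)^{\alpha-j}\,\ud y_s.
\end{equation}
On a $q$-block the bracket is $O(q^{\alpha+\gamma-j})$ and its $s$-derivative is $O(q^{\alpha+\gamma-j-1})$. By \eqref{block} and \eqref{ybound}, the block contributes $O(q^{\mu-j})$ to \eqref{Ej}.

If $\mu<1$, summation gives $|E'|\lesssim\delta^{\mu-1}$, and the lemma holds with $R_t=0$. Let $\mu>1$. As $\mu<2$, summation gives $|E''|\lesssim\delta^{\mu-2}$. For $j=1$ and $r=t$, only the upper limit in \eqref{Ej} depends on $\delta$, and the block bounds are summable as $q\to0$. So $E'(t)$ has a limit $R_t=O(1)$ as $\delta\to0$, and $E'(t)=R_t+O(\delta^{\mu-1})$. Taylor's formula completes the proof.
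\end{proof}

The second lemma gives the obstruction for $H<\frac12$. By Lemma \ref{nonzero} in the appendix, we can fix $\varphi\in C_c^\infty(0,\infty)$ such that $\int\varphi'(r)B^1_r\,\ud r$ has variance one and the cubic form $Q(\varphi)$ defined in \eqref{Q} is not zero. Let $\He(\xi)=\xi^3-3\xi$. For a real path $z$ and $w\in C_c^\infty(0,\infty)$, put
\begin{gather*}
\xi_h(z;u)=-h^{-H}\int\varphi'(v)\,z_{u,u+hv}\,\ud v,\\
T_h^w(z)=h^{-H}\int w(u)\He\big(\xi_h(z;u)\big)\,\ud u.
\end{gather*}

\begin{lemma}\label{cubic}
Let $H<\frac12$. As $h\to0$, we have $T_h^w(B^1)\to0$ in $L^2$. Next, let $\psi$ be smooth near $\overline U$ with $\rho:=|\nabla\psi|>0$. Put $A_t=\int_0^t\rho(X_s)^{1/H}\ud s$ for $t\le\zeta$, and let $Z=\psi(X)\circ A^{-1}$, stopped at $A_\zeta$. On the event $\{\operatorname{supp}w\subset(0,A_\zeta)\}$,
\begin{equation}\label{limit}
T_h^w(Z)\longrightarrow6Q(\varphi)\int_0^\zeta w(A_t)\,\frac{\nabla\psi\cdot\nabla\rho}{\rho^3}(X_t)\,\ud A_t
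\end{equation}
in probability.
\end{lemma}

\begin{proof}[\textbf{Proof}]
By \eqref{cov}, the centered stationary process $\He(\xi_h(B^1;\cdot))$ has a covariance function with $L^1$ norm $O(h)$. So $\E\,T_h^w(B^1)^2=O(h^{1-2H})$, which is the first claim.

We now work on the stated event, and fix $\beta<H$ with $\beta>\frac45H$ and $\frac16+\frac23\beta>H$. Define, near $\overline U$,
\begin{equation*}
n=\nabla\psi/\rho,\qquad M=\nabla^2\psi/\rho^2,\qquad\lambda=\rho^{-1/H}.
\end{equation*}
Then $\nabla\rho=\rho^2Mn$, so that $n^\top Mn=\nabla\psi\cdot\nabla\rho/\rho^3$. The substitution $u=A_t$ gives
\begin{equation}\label{Th}
T_h^w(Z)=h^{-H}\int_0^\zeta\frac{w(A_t)}{\lambda(X_t)}\He\big(\xi_h(Z;A_t)\big)\,\ud t.
\end{equation}
Since $\lambda$ is bounded above and below on $\overline U$, the integrand is supported in a deterministic compact subset of $(0,\infty)$.

\textit{Step 1: expansion.} Evaluate $n,M,\lambda$ at $X_t$. Put $k=h\lambda$ and
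\begin{equation*}
\omega(r)=k^{-H}B_{t,t+kr},\qquad v(r)=h^{-1}A_{t,t+kr}.
\end{equation*}
The following estimates are path-wise, uniformly for bounded $r$ and for $t$ in the support of the integrand. We have $\omega=O(h^{\beta-H})$ and $k^H=h^H/\rho$. By Taylor's formula,
\begin{align*}
h^{-H}\psi(X)_{t,t+kr}&=n\cdot\omega(r)+\tfrac12h^H\omega(r)^\top M\omega(r)+O(h^{3\beta-H}),\\
v'(r)&=1+H^{-1}h^Hn^\top M\omega(r)+O(h^{2\beta}).
\end{align*}
Insert this in $\xi_h(Z;A_t)=-h^{-H}\int\psi(X)_{t,t+kr}\,(\varphi\circ v)'(r)\,\ud r$. We obtain $\xi_h(Z;A_t)=\xi^0+h^H\xi^1+O(h^{3\beta-H})$, with $\xi^0=-\int\varphi'\,n\cdot\omega\,\ud r$ and
\begin{equation*}
\xi^1=-\frac12\int\varphi'\,\omega^\top M\omega\,\ud r-\frac1H\int(n\cdot\omega)\,\frac{\ud}{\ud r}\Big[\varphi'(r)\int_0^rn^\top M\omega(s)\,\ud s\Big]\ud r.
\end{equation*}
Consequently
\begin{equation}\label{exp}
\He\big(\xi_h(Z;A_t)\big)=\He(\xi^0)+h^H\Theta+O(h^{5\beta-3H}),
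\end{equation}
where $\Theta=3((\xi^0)^2-1)\xi^1$. The error is $o(h^H)$.

\textit{Step 2: the term $\He(\xi^0)$ is negligible.} For fixed $l>0$, the variables $\xi_{hl}(B^i;t)$, $i\le d$, are independent standard Gaussians. Let $\cW^{\mathbf i}_l(t)$ be the Wick product of those with indices $\mathbf i=(i_1,i_2,i_3)$. As $|n|=1$,
\begin{equation*}
\He(\xi^0)=\sum_{\mathbf i}n_{i_1}n_{i_2}n_{i_3}\,\cW^{\mathbf i}_\lambda(t).
\end{equation*}
To remove the random scale, choose $\chi\in C_c^\infty(0,\infty)$ equal to one on $\lambda(\overline U)$ and write
\begin{equation*}
\cW^{\mathbf i}_\lambda(t)=\frac12\int_0^\infty(\lambda-l)_+^2\,\partial_l^3\big[\chi(l)\cW^{\mathbf i}_l(t)\big]\,\ud l.
\end{equation*}
The variable $\xi_{hl}$ is $\xi_h$ with $\varphi$ replaced by $l^{-H}\varphi(\cdot/l)$, and the Wick product is trilinear in the test functions. So $\partial_l^3[\chi\cW^{\mathbf i}_l]$ is a finite sum of Wick products of the type in Lemma \ref{weighted}, with test functions in a bounded set. In \eqref{Th} they are multiplied by the weights
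\begin{equation*}
g_t=w(A_t)\Gamma_l(X_t),\qquad\Gamma_l=\lambda^{-1}n_{i_1}n_{i_2}n_{i_3}(\lambda-l)_+^2.
\end{equation*}
Put $\tilde g_t=w(A_t)\nabla\Gamma_l(X_t)$, and extend $g,\tilde g$ by zero after $\zeta$. The gradients $\nabla\Gamma_l$ are Lipschitz uniformly in $l$, $A$ is Lipschitz, and $2\beta<1$. Thus \eqref{control} holds with a finite random $K$ that does not depend on $l$ or $h$. Lemma \ref{weighted}, integrated over $l\in\operatorname{supp}\chi$, shows that the contribution of $\He(\xi^0)$ to \eqref{Th} tends to zero in probability.

\textit{Step 3: the term $\Theta$.} We can write $\Theta=\Theta(X_t,\varpi_t)$, where $\varpi_t(r)=h^{-H}B_{t,t+hr}$, because $\omega(r)=\lambda^{-H}\varpi_t(\lambda r)$. The function $\Theta(y,\varpi)$ is continuous in $y\in\overline U$ and bounded by $C(1+\sup_{[0,C]}|\varpi|)^4$. By scaling and the ergodic theorem, for each fixed $y$ and each bounded interval $J$,
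\begin{equation*}
\int_J\Theta(y,\varpi_t)\,\ud t\to|J|\,\E\,\Theta(y,B)\quad\text{in }L^1.
\end{equation*}
The same averaging applies to $\sup_y|\Theta(y,\cdot)|$ and to $\sup_{|y-y'|\le\eps}|\Theta(y,\cdot)-\Theta(y',\cdot)|$, and the mean of the latter tends to zero with $\eps$. Approximate $X$ and the weight uniformly by step functions on a fixed grid, with values in finite sets. It follows that the contribution of $\Theta$ to \eqref{Th} converges in probability to
\begin{equation*}
\int_0^\zeta w(A_t)\,\E\,\Theta(y,B)\big|_{y=X_t}\,\ud A_t.
\end{equation*}
For fixed $y$, the path $\omega$ is a fractional Brownian motion, $\xi^0$ is standard Gaussian, and $\xi^1$ is a quadratic form in $\omega$. By Wick's formula, $\E[((\xi^0)^2-1)\xi^1]$ is twice the value of this form at the path $r\mapsto\E[\xi^0\omega(r)]$. In the notation of \eqref{Q} this path is $n\,u'(r)$. Hence $\E\,\Theta(y,B)=6Q(\varphi)\,n^\top Mn$, which proves \eqref{limit}.
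\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm1}}]
\textit{Step 1: construction of $\hat B$.} Extend $F$ and $\kappa$ to $t<0$ by their values at $0$, so that $A_t=\kappa_0t$ for $t<0$. Put
\begin{equation}\label{GN}
G=\kappa^{-\alpha}F,\qquad N_t=\int_0^tG_s\,\ud W_s\quad(t\ge0),
\end{equation}
and $N_t=G_0W_t$ for $t<0$. By \eqref{F}, $GG^\top=\kappa I_m$. Proposition \ref{DDS} gives a Brownian motion $\hat W$, independent of $\cF_0$, with $N=\hat W\circ A$ on $[0,\infty)$. For $u<0$ set $\hat W_u=G_0W_{u/\kappa_0}$. Since $F_0$ is deterministic, $\hat W$ is a two-sided Brownian motion, and $N=\hat W\circ A$ on $\R$. Define
\begin{equation*}
\hat B=\mathcal K\hat W,\qquad V=Y-\hat B\circ A.
\end{equation*}
Then $\hat B$ is a fractional Brownian motion. The value $\hat B_{A_t}$ is determined by the paths of $N$ and $A$ up to time $t$, so $V$ is adapted. The construction does not depend on $\gamma$.

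\textit{Step 2: regularity of $V$.} Take $\nu$ close to $\frac12$, so that $\mu=\alpha+\nu+\gamma\neq1$ is close to $H+\gamma$. Let $a=-1$, $a'=0$ and $b=T$. By Proposition \ref{ito}, \eqref{hyp} holds with a finite random $\Lambda$. Apply \eqref{split} to $B$ at $a$ and to $\hat B$ at $A_a$:
\begin{equation*}
B_t=c_HI_t+S_a(t),\qquad\hat B_{A_t}=c_H\hat I_t+\hat S_{A_a}(A_t).
\end{equation*}
The functions $S_a$ and $\hat S_{A_a}\circ A$ are in $C^{1+\gamma}$ on $[a',b]$. Since $\kappa^\alpha G=F$, Lemma \ref{key} and \eqref{Y} give
\begin{equation}\label{Vdot}
V_{t,t+\delta}=\big(F_tS_a'(t)-\kappa_t\hat S'_{A_a}(A_t)-c_HR_t\big)\delta+O(\delta^\mu),
\end{equation}
with a bounded coefficient of $\delta$. If $\mu<1$, this says that $V\in C^\mu$. If $\mu>1$, we use \eqref{camp}. This proves (i).

\textit{Step 3: change of measure.} Let $\gamma>\frac12$ and $A_\infty=\infty$. Since $\tau$ is locally in $C^{1+\gamma}$, the path $v=V\circ\tau$ is locally in $C^\mu$ for some $\mu>1+\alpha$, and $v_0=0$. Recall from \cite[Section 13]{s-k-m} that a function $g$ which is H\"older of order greater than $\varrho\in(0,1)$ is the Riemann--Liouville integral of order $\varrho$ of
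\begin{equation*}
D^\varrho g(u)=\frac1{\Gamma(1-\varrho)}\Big(\frac{g(u)}{u^\varrho}+\varrho\int_0^u\frac{g(u)-g(r)}{(u-r)^{1+\varrho}}\,\ud r\Big).
\end{equation*}
Define $c_H\Gamma(1+\alpha)\,\eta$ to be $D^\alpha\dot v$ if $\alpha>0$, and $D^{1+\alpha}v$ if $\alpha<0$. On bounded intervals, $\eta_u=O(u^{-\alpha})$ in the first case and $\eta$ is bounded in the second. So $\eta$ is locally square integrable. It is $(\cF_{\tau_u})$-progressive, and $v_u=c_H\int_0^u(u-r)^\alpha\eta_r\,\ud r$. Therefore
\begin{equation*}
Y\circ\tau=\mathcal K\Big(\hat W+\int_0^{\,\cdot\vee0}\eta_r\,\ud r\Big).
\end{equation*}
We conclude by localization, as for the theorem of Kadota and Shepp \cite{ka-sh}. Let $u_k=k\wedge\inf\{u:\int_0^u|\eta_r|^2\ud r\ge k\}$, so that $u_k\uparrow\infty$, and put
\begin{equation*}
\frac{\ud\mathbb Q_k}{\ud\PP}=\exp\Big(-\int_0^{u_k}\eta_r\cdot\ud\hat W_r-\frac12\int_0^{u_k}|\eta_r|^2\ud r\Big).
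\end{equation*}
The probability $\mathbb Q_k$ is equivalent to $\PP$ and agrees with it on $\cF_0$. By Girsanov's theorem, $Y\circ\tau$ coincides on $[0,u_k]$ with a $\mathbb Q_k$-fractional Brownian motion. So if $E$ is a null set for fractional Brownian motion on $[0,T]$, then $\PP(Y\circ\tau\in E,\ u_k\ge T)=0$. Letting $k\to\infty$ proves (ii).
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm2}}]
Let $Y=f(z_0+B)-f(z_0)$, and let $F_t$ be multiplication by $f'(z_0+B_t)$. The zeros of $f'$ are countable and points are polar, so $F_t\ne0$ for all $t>0$. Taylor's formula gives \eqref{Y} for every $\gamma<H$. If $f'(z_0)\ne0$, Theorem \ref{thm1} applies, and $2H>1$.

Suppose now that $f'(z_0+z)=z^kg(z)$ with $k\ge1$, where $g$ does not vanish on $\{|z|\le r_0\}$. Define $G$ and $N$ by \eqref{GN}, with $G_0=0$. Take $\hat W$ from Proposition \ref{DDS}, set $\hat W=W$ on $(-\infty,0]$, and define $\hat B$ and $V$ as before. Step 2 above, with $0<a<a'$, shows that $V\in C^{2H-}$ on $(0,\infty)$. It remains to bound the variation near zero. Fix $\gamma\in(\frac12,H)$ and $\nu$ with $\mu>1$.

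For $t=2^{-j}$, let $\Lambda_j\ge2$ be the best constant in \eqref{hyp} for the paths
\begin{equation*}
t^{-k}\kappa_{ts},\quad t^{-k/2}G_{ts},\quad t^{-1/2}W_{ts},\quad t^{-(k+1)/2}N_{ts},\qquad s\in[\tfrac12,2].
\end{equation*}
Put $\tilde B_s=t^{-H}B_{ts}$ for $s\in[0,2]$, and
\begin{equation*}
M_j=2+[\tilde B]_\gamma+\big(\min_{[1/2,2]}|\tilde B|\big)^{-1}.
\end{equation*}
The law of $M_j$ does not depend on $j$, and $\PP(M_j>L)\le CL^{-c}$ for some $c>0$. Indeed, if $[\tilde B]_\gamma\le L^\eps$ and the minimum is below $1/L$, then $|\tilde B|\le2/L$ at a point of a grid in $[\frac12,2]$ of mesh $L^{-(1+\eps)/\gamma}$. This has probability $O(L^{(1+\eps)/\gamma-2})$, and the exponent is negative for small $\eps$.

We have $t^{-kH}F_{ts}=\tilde B_s^{\,k}g(t^H\tilde B_s)$. So on $E_j=\{\sup_{[0,2t]}|B|\le r_0\}$, the norms of the rescaled $\kappa$, $1/\kappa$ and $G$ in \eqref{hyp} are at most $M_j^C$. Stop the rescaled $G$ when its running seminorm exceeds $L^{1/2}$, and use Proposition \ref{ito} and Markov's inequality. This gives $\PP(E_j,\ \Lambda_j>L)\le CL^{-c'}$ with $c'>0$, uniformly in $j$. Almost surely $E_j$ holds for large $j$. By the Borel--Cantelli lemma, $\Lambda_j=O(2^{\eps j})$ for every $\eps>0$.

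Now use \eqref{Vdot} on $[t,2t]$ with $a=t/2$. Under our rescaling $\hat I$ is multiplied by $t^{-(k+1)H}$. Lemma \ref{key}, together with \eqref{Sbound} for $B$ and $\hat B$, yields
\begin{equation*}
\int_t^{2t}|\dot V_r|\,\ud r\le C\big(t^\beta+A_{2t}^\beta+\Lambda_j^C\,t^{(k+1)H}\big),
\end{equation*}
where the random prefactor does not depend on $j$. Since $A_{2t}=O(t)$, these bounds are summable over $j$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorems \ref{thm3} and \ref{thm4}}]
When $\phi$ is conformal, write $\mathcal T_\phi$ for the map that sends a path $z$ in $\overline U$ to $\phi(z)$ composed with the inverse of $\int_0^\cdot\rho(z_s)^{1/H}\ud s$. Put $A_t=\int_0^t\rho(X_s)^{1/H}\ud s$ and $Z=\mathcal T_\phi\big((X_t)_{t\le\zeta}\big)$.

\textit{Step 1: the positive statements.} If $\phi$ is a similarity, (a) and (b) follow from self-similarity and rotation invariance. For any conformal $\phi$, put
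\begin{equation*}
F_t=D\phi(X_{t\wedge\zeta}),\qquad Y_t=\phi(X_{t\wedge\zeta})-\phi(x)+F_t(B_t-B_{t\wedge\zeta}).
\end{equation*}
Then \eqref{F} and \eqref{Y} hold for every $\gamma<H$, and the clock of $F$ tends to infinity. Theorem \ref{thm1}(i) gives \eqref{dec} with $a=A$ and $V\in C^{2H-}$. This proves the existence claim of Theorem \ref{thm4}(i), and (a) for $H>\frac12$.

For $H>\frac12$ we may take $\gamma>\frac12$. The path $Z$ is $\phi(x)+Y\circ\tau$ killed on leaving $\phi(U)$. So Theorem \ref{thm1}(ii) shows that the image of $\mathsf P_{x,U}$ under $\mathcal T_\phi$ is absolutely continuous with respect to $\mathsf P_{\phi(x),\phi(U)}$. The same applies to $\phi^{-1}$, and $\mathcal T_{\phi^{-1}}$ is the inverse of $\mathcal T_\phi$. Hence the two laws are equivalent, which is (b).

\textit{Step 2: the clock is forced.} We use the functional $\langle\cdot\rangle$ of Lemma \ref{clock}. Suppose that (b) holds, or that \eqref{dec} holds with $V$ of finite $p$-variation for some $p<1/H$. For a unit vector $e$, a fractional Brownian path $z$ satisfies $\langle e\cdot z\rangle_u=u$ for all $u$. So $a_t=\langle e\cdot\phi(X)\rangle_t$ in the first case, and $a_t=\langle e\cdot(\phi(X)-V)\rangle_t$ in the second. In both cases Lemma \ref{clock} gives
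\begin{equation*}
a_t=\int_0^t|D\phi(X_s)^\top e|^{1/H}\ud s,\qquad t\le\zeta,
\end{equation*}
for a countable dense set of unit vectors $e$. Thus $D\phi\,D\phi^\top$ is a multiple of the identity along the path. By \eqref{visit}, $\phi$ is conformal, and then $a=A$. This completes the proof for $H>\frac12$.

\textit{Step 3: rigidity for $H<\frac12$.} Let $\phi$ be conformal. For each open interval in $(0,\infty)$ with rational endpoints, fix a non-negative, non-zero smooth $w$ with compact support in it. Choose $h_j\to0$ along which the limits in Lemma \ref{cubic} hold almost surely, for all these $w$ and for $\psi=\phi^1,\dots,\phi^d$. Call a path $z$ with lifetime $L$ \textit{balanced} if $T^w_{h_j}(z^i)\to0$ for all $i$ and all our $w$ supported in $(0,L)$. A fractional Brownian path is almost surely balanced, whatever its lifetime.

By \eqref{limit} and continuity, almost surely on the event that $Z$ is balanced, $\nabla\phi^i\cdot\nabla\rho$ vanishes along the path for every $i$. Since $D\phi$ is invertible, we have almost surely
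\begin{equation}\label{bal}
Z\text{ is balanced}\ \Longrightarrow\ \nabla\rho(X_t)=0\text{ for all }t<\zeta.
\end{equation}
By \eqref{visit}, if $Z$ is almost surely balanced then $\rho$ is constant, so $\phi$ is a similarity. Together with Step 2, this shows that (b) implies (c).

Next suppose that \eqref{dec} holds with $V$ of finite $p$-variation, $1\le p<\frac1{2H}$. By Step 2, $Z=\phi(x)+\hat B+v$ on $[0,A_\zeta]$, where $v=V\circ A^{-1}$ has finite $p$-variation. Then $\int|v_{u,u+\delta}|^p\ud u=O(\delta)$, so $\int w(u)|\xi_h(v^i;u)|\,\ud u=O(h^{1/p-H})$. Also $\xi_h(Z^i;\cdot)$ and $\xi_h(\hat B^i;\cdot)$ are $O(h^{\beta-H})$ on the support of $w$, for every $\beta<H$. Therefore
\begin{equation*}
|T_h^w(Z^i)-T_h^w(\hat B^i)|=O\big(h^{1/p-2H-2(H-\beta)}\big),
\end{equation*}
which tends to zero if $\beta$ is close to $H$. So $Z$ is almost surely balanced, and $\phi$ is a similarity. This proves that (a) implies (c), and completes Theorem \ref{thm4}(i).

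\textit{Step 4: singularity.} Let $d\ge2$, and let $\phi$ be conformal but not a similarity. Then $\rho$ is real analytic and not constant on $U$, so $\{\nabla\rho=0\}$ has Lebesgue measure zero. Almost surely $X_t$ lies outside this set for all rational $t\in(0,\zeta)$. By \eqref{bal}, $Z$ is almost surely not balanced. The set of balanced paths with $\langle z^1\rangle_u=u$ for all $u$ has full $\mathsf P_{\phi(x),\phi(U)}$-measure. By Lemma \ref{clock}, the only time change of $\phi(X)$ with the latter property is $Z$. So almost surely no time change of $\phi(X)$ lies in this set.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor}}]
Equation \eqref{first} has a unique path-wise solution for every driver that is H\"older of order greater than $\frac12$, see \cite{n-r}. Equation \eqref{second} has a unique solution for every continuous driver. Indeed, it is equivalent to $X^{(2)}=\xi\circ a$, where
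\begin{equation*}
\xi_u=x+\int_0^u(b\,\sigma^{-1/H})(\xi_r)\,\ud r+B_u,\qquad a^{-1}_u=\int_0^u\sigma(\xi_r)^{-1/H}\ud r.
\end{equation*}
Both solutions on $[0,T]$ are measurable functions of the driver on a fixed bounded interval.

Take $F=\sigma(X^{(1)})I_d$ and $Y=\int F\,\ud B$. Then $X^{(1)}$ solves \eqref{second} with $B$ replaced by $Y\circ\tau$. Next take $F=\sigma(\xi)^{-1}I_d$ and $Y=\int F\,\ud B$. Now $\tau=a$ and $\int_0^t\sigma(X^{(2)})\,\ud(Y\circ\tau)=B_{a_t}$, so $X^{(2)}$ solves \eqref{first} with $B$ replaced by $Y\circ\tau$. Theorem \ref{thm1}(ii) gives absolute continuity in both directions.
\end{proof}

\section{Appendix}
The first lemma recovers the clock from the path. Ergodic limits for counts of this kind appear in \cite{pi} and \cite{d-l-m-p}. For a real continuous path $z$, let $\cN_\eps(z;J)$ be the largest number of non-overlapping intervals $[s,s']\subset J$ with $|z_{s,s'}|>\eps$. This number is unchanged by continuous monotone changes of time.

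\begin{lemma}\label{clock}
There are a constant $c_*\in(0,\infty)$ and a deterministic sequence $\eps_j\to0$ such that the functional
\begin{equation*}
\langle z\rangle_t=\limsup_{j\to\infty}c_*^{-1}\eps_j^{1/H}\cN_{\eps_j}(z;[0,t])
\end{equation*}
has the following property. Almost surely,
\begin{equation*}
\langle\psi(B)+v\rangle_t=\int_0^t|\nabla\psi(B_s)|^{1/H}\ud s
\end{equation*}
for all $t$, all $C^1$ functions $\psi$ defined near $B([0,t])$, and all continuous $v$ with finite $p$-variation on $[0,t]$ for some $p<1/H$.
\end{lemma}

\begin{proof}[\textbf{Proof}]
For adjacent intervals $J,J'$,
\begin{equation}\label{add}
0\le\cN_\eps(z;J\cup J')-\cN_\eps(z;J)-\cN_\eps(z;J')\le1.
\end{equation}
Also $\cN_1(B^1;[0,1])\le[B^1]_\beta^{1/\beta}$ is integrable. By Kingman's subadditive ergodic theorem, $T^{-1}\cN_1(B^1;[0,T])$ converges in $L^1$ to a finite constant $c_*$. By \eqref{add}, $c_*\ge\E\,\cN_1(B^1;[0,1])>0$. Scaling gives, for $f\in\R^d$,
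\begin{equation*}
\eps^{1/H}\cN_\eps(f\cdot B;J)\to c_*|f|^{1/H}|J|\quad\text{in }L^1.
\end{equation*}
Choose $\eps_j$ so that this holds almost surely for all rational $f$ and $J$.

Put $z=\psi(B)+v$, with $v$ constant after $t$. Fix rational $\delta\in(0,\frac14)$ and $\eta>0$. Cover $[0,t]$ by consecutive rational intervals $J$ of length at most $\eta$, so short that $|\nabla\psi-f|\le\eta$ on the convex hull of $B(J)$ for some rational $f=f_J$. On $J$ we have $|z_{s,s'}-f\cdot B_{s,s'}|\le\eta|B_{s,s'}|+|v_{s,s'}|$. The number of non-overlapping subintervals on which the right side exceeds $2\delta\eps$ is at most
\begin{equation*}
\mathcal E=\sum_{i\le d}\cN_\eps(d\eta\delta^{-1}B^i;J)+\cN_{\delta\eps}(v;J),
\end{equation*}
and the last term is $O(\eps^{-p})=o(\eps^{-1/H})$. Hence
\begin{equation*}
\cN_\eps\Big(\frac{f\cdot B}{1+2\delta};J\Big)-\mathcal E\le\cN_\eps(z;J)\le\cN_\eps\Big(\frac{f\cdot B}{1-2\delta};J\Big)+\mathcal E.
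\end{equation*}
Sum over $J$ using \eqref{add}, omitting the last interval in the lower bound. Multiply by $\eps^{1/H}$ and let $\eps=\eps_j\to0$, then $\eta\to0$, and then $\delta\to0$.
\end{proof}

The next lemma bounds weighted sums in the third Wiener chaos. The use of controlled weights in such limit theorems follows Liu and Tindel \cite{l-t}. The Wick product of centered jointly Gaussian variables $\xi_1,\xi_2,\xi_3$ is
\begin{equation*}
\xi_1\xi_2\xi_3-\xi_1\E(\xi_2\xi_3)-\xi_2\E(\xi_1\xi_3)-\xi_3\E(\xi_1\xi_2).
\end{equation*}

\begin{lemma}\label{weighted}
Let $H<\frac12$, and let $\beta\in(\frac34H,H)$ satisfy $\frac16+\frac23\beta>H$. Let $\cW(t)$ be the Wick product of the variables $h^{-H}\int\varphi_j'(r)B^{i_j}_{t,t+hr}\,\ud r$, $j=1,2,3$, where the $\varphi_j$ belong to a fixed bounded subset of $C_c^\infty(0,\infty)$. Fix a compact interval $J\subset(0,T)$. For small $h$ there is a random variable $\mathcal R_h$, with $\E\mathcal R_h=o(h^H)$ uniformly in the $\varphi_j$, such that
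\begin{equation*}
\Big|\int g_t\cW(t)\,\ud t\Big|\le K\mathcal R_h
\end{equation*}
for all paths $g,\tilde g$ that are supported in $J$ and satisfy, for $s<t$,
\begin{equation}\label{control}
[g]_\beta+[\tilde g]_\beta\le K,\qquad|g_{s,t}-\tilde g_s\cdot B_{s,t}|\le K(t-s)^{2\beta}.
\end{equation}
\end{lemma}

\begin{proof}[\textbf{Proof}]
Let $\|\cdot\|_s$ be the Sobolev norm of order $s$ on $\R/T\mathbb Z$, and take $0<s<\beta$ and $s'>\frac12$. Suppose $\Phi$ is a centered stationary process with
\begin{equation}\label{decay}
|\E(\Phi_0\Phi_t)|\le C\min\big(1,(\delta/t)^{2-2H}\big).
\end{equation}
Since $2-2H>1$, its Fourier coefficients on $[0,T]$ satisfy $\E|\hat\Phi_k|^2\le C\delta$. They also satisfy $\sum_k\E|\hat\Phi_k|^2\le C$. Splitting the sum at $|k|=1/\delta$ for the second bound below, we get
\begin{equation}\label{sob}
\E\|\Phi\|_{-s'}\le C\delta^{1/2},\qquad\E\|\Phi\|_{-s}\le C\delta^s.
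\end{equation}

Put $\ell=h^{2/3}$, take $\chi\in C_c^\infty(0,1)$ with integral one, and define
\begin{equation*}
g^\ell_t=\int\chi(r)g_{t+\ell r}\,\ud r,\qquad\Delta_t=\ell^{-H}\int\chi(r)B_{t,t+\ell r}\,\ud r.
\end{equation*}
By \eqref{control}, $g_t=g_t^\ell-\ell^H\tilde g_t\cdot\Delta_t+O(K\ell^{2\beta})$. Moreover $\|g\|_s+\|\tilde g\|_s\le CK$, and so $\|g^\ell\|_{s'}\le CK\ell^{s-s'}$. Thus we can take
\begin{equation*}
\mathcal R_h=C\big(\ell^{s-s'}\|\cW\|_{-s'}+\ell^H\|\Delta\cW\|_{-s}+\ell^{2\beta}\|\cW\|_{L^1[0,T]}\big).
\end{equation*}
The processes $\cW$ and $\Delta\cW$ are stationary. They are centered, the second because the first and third chaoses are orthogonal. Both are polynomials in Gaussian variables of bounded variance. By Wick's formula and \eqref{cov}, they satisfy \eqref{decay} with $\delta=h$ and $\delta=\ell$ respectively. Now \eqref{sob} gives
\begin{equation*}
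\E\mathcal R_h\le C\big(h^{\frac12+\frac23(s-s')}+h^{\frac23(H+s)}+h^{\frac43\beta}\big).
\end{equation*}
All three exponents exceed $H$ when $s$ is close to $\beta$ and $s'$ is close to $\frac12$.
\end{proof}

It remains to show that the constant in \eqref{limit} can be taken non-zero. Put $\Pi(r)=\frac12|r|^{2H}$ and $u_c(r)=\Pi(r-c)-\Pi(c)+r\Pi'(c)$ for $c>0$. For $\varphi\in C_c^\infty(0,\infty)$ define
\begin{equation}\label{Q}
u(r)=\int u_c(r)\varphi(c)\,\ud c,\qquad Q(\varphi)=\int\varphi'\Big(\frac1Huu''-\frac12(u')^2\Big)\ud r.
\end{equation}
The function $u$ is smooth, $u(0)=0$, and $u'(r)$ is the covariance of $B^1_r$ and $-\int\varphi'(c)B_c^1\,\ud c$.

\begin{lemma}\label{nonzero}
For $H\ne\frac12$, the cubic form $Q$ does not vanish identically.
\end{lemma}

\begin{proof}[\textbf{Proof}]
Integration by parts gives $Q(\varphi)=\int\varphi\,[(1-\frac1H)u'u''-\frac1Huu''']\,\ud r$. Let $\varphi_1,\varphi_2,\varphi_3$ be approximate Dirac masses at distinct points $a,b,c>0$, and consider the coefficient of $s_1s_2s_3$ in $Q(\sum_js_j\varphi_j)$. Since $\Pi'''(r)=(2H-2)\Pi''(r)/r$, this coefficient converges to
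\begin{equation*}
\Big(1-\frac1H\Big)\big[L(a,b;c)+L(a,c;b)+L(b,c;a)\big],
\end{equation*}
where
\begin{equation*}
L(a,b;c)=\Pi''(a-b)\Big[u_c'(a)+u_c'(b)-2\,\frac{u_c(a)-u_c(b)}{a-b}\Big].
\end{equation*}
The last bracket vanishes on affine functions, so we may replace $u_c$ by $\Pi(\cdot-c)$. Take $(a,b,c)=(2+\eps,2,1)$. Then $L(a,b;c)=O(\eps^{2H})$, while
\begin{align*}
L(a,c;b)&=\Pi''(1+\eps)\Big[\Pi'(\eps)-\Pi'(1)+2\,\frac{\Pi(1)-\Pi(\eps)}{1+\eps}\Big],\\
L(b,c;a)&=\Pi''(1)\big[-\Pi'(\eps)-\Pi'(1+\eps)+2\Pi(1+\eps)-2\Pi(\eps)\big].
\end{align*}
The two terms containing $\Pi'(\eps)$ add up to $O(\eps^{2H})$. As $\eps\to0$, the sum of the three values of $L$ therefore tends to
\begin{equation*}
2\Pi''(1)\big(2\Pi(1)-\Pi'(1)\big)=2H(2H-1)(1-H)\ne0.\qedhere
\end{equation*}
\end{proof}

\begin{thebibliography}{99}

\bibitem{a-m} E. Azmoodeh and J. I. Morlanes, \textit{Drift parameter estimation for fractional Ornstein--Uhlenbeck process of the second kind}, arXiv:1302.6047.

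\bibitem{b-n1} F. Baudoin and D. Nualart, \textit{Equivalence of Volterra processes}, Stochastic Process. Appl. 107 (2003), 327--350.

\bibitem{b-n2} F. Baudoin and D. Nualart, \textit{Notes on the two-dimensional fractional Brownian motion}, Ann. Probab. 34 (2006), 159--180.

\bibitem{d-l-m-p} P. Das, R. {\L}ochowski, T. Matsuda and N. Perkowski, \textit{Level crossings of fractional Brownian motion}, preprint, 2023.

\bibitem{f-h} P. K. Friz and M. Hairer, \textit{A Course on Rough Paths}, 2nd ed., Springer, 2020.

\bibitem{gu} M. Gubinelli, \textit{Controlling rough paths}, J. Funct. Anal. 216 (2004), 86--140.

\bibitem{ha} M. Hairer, \textit{A theory of regularity structures}, Invent. Math. 198 (2014), 269--504.

\bibitem{h-s} X. Han and A. Schied, \textit{A criterion for absolute continuity relative to the law of fractional Brownian motion}, arXiv:2306.11824.

\bibitem{h-n-s} Y. Hu, D. Nualart and J. Song, \textit{Fractional martingales and characterization of the fractional Brownian motion}, Ann. Probab. 37 (2009), 2404--2430.

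\bibitem{k-s} T. Kaarakka and P. Salminen, \textit{On fractional Ornstein--Uhlenbeck processes}, Commun. Stoch. Anal. 5 (2011), 121--133.

\bibitem{ka-sh} T. T. Kadota and L. A. Shepp, \textit{Conditions for absolute continuity between a certain pair of probability measures}, Z. Wahrsch. Verw. Gebiete 16 (1970), 250--260.

\bibitem{l-t} Y. Liu and S. Tindel, \textit{Discrete rough paths and limit theorems}, Ann. Inst. Henri Poincar\'e Probab. Stat. 56 (2020), 1730--1774.

\bibitem{m-n} B. B. Mandelbrot and J. W. Van Ness, \textit{Fractional Brownian motions, fractional noises and applications}, SIAM Rev. 10 (1968), 422--437.

\bibitem{m-v} Y. Mishura and E. Valkeila, \textit{An extension of the L\'evy characterization to fractional Brownian motion}, Ann. Probab. 39 (2011), 439--470.

\bibitem{n-r} D. Nualart and A. R\u{a}\c{s}canu, \textit{Differential equations driven by fractional Brownian motion}, Collect. Math. 53 (2002), 55--81.

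\bibitem{pi} J. Picard, \textit{A tree approach to $p$-variation and to integration}, Ann. Probab. 36 (2008), 2235--2279.

\bibitem{r-y} D. Revuz and M. Yor, \textit{Continuous Martingales and Brownian Motion}, 3rd ed., Springer, 1999.

\bibitem{s-k-m} S. G. Samko, A. A. Kilbas and O. I. Marichev, \textit{Fractional Integrals and Derivatives}, Gordon and Breach, 1993.

\end{thebibliography}
\end{document}
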